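# A Short Proof of the Sample Bound for Capacitated Stochastic Inventory Control

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the multi-period capacitated inventory control problem in which the demand distributions are known only through samples. Cheung and Simchi-Levi proved that the Sample Average Approximation (SAA) method returns a $(1+\epsilon)$-optimal policy with high probability, from a polynomial number of samples that does not depend on the distributions. We give a short proof of their theorem. We run the SAA policy and an arbitrary competitor on the same demands, and compare their costs by one telescoping sum and the triangle inequality. The only result we quote is the Dvoretzky–Kiefer–Wolfowitz inequality. The proof needs no additional assumption, and it lowers the sample bound by a factor of order $T^4$, where $T$ is the number of periods. It also applies to their polynomial time approximation scheme.

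## 1 Introduction

This paper concerns the capacitated stochastic inventory control problem. In each of $T$ periods, a decision maker places an order of limited size and then faces a random demand. She pays for every unit left over and for every unit short, and the surplus or shortage passes to the next period. Her goal is to minimize the total expected cost. In the data-driven version of the problem, she has samples of each period's demand and no other knowledge of its distribution.

The *Sample Average Approximation (SAA) method* treats the empirical distributions as exact and solves the resulting dynamic program (DP). The main theorem of Cheung and Simchi-Levi [CS19] says that the policy so obtained is $(1+\epsilon)$-optimal with probability $1-\delta$. When the unit costs are within a constant factor of each other, it requires $O(T^6\epsilon^{-2}\log(T/\delta))$ samples per period. The error is relative, and the demands need only have finite means. In this generality, no distribution-free sample size suffices to estimate the cost of even one policy, so the usual uniform convergence argument is unavailable.

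We prove the theorem from two short deterministic lemmas. Under the same assumptions, our proof shows that $O(T^2\epsilon^{-2}\log(T/\delta))$ samples per period are enough.

### 1.1 Literature Review

For known distributions, the optimality of modified base stock policies is classical; see Aviv and Federgruen [AF97] and Kapuscinski and Tayur [KT98]. Levi et al. [LRS07] obtain distribution-free relative guarantees for the uncapacitated data-driven problem, using a modification of the empirical DP. Cheung and Simchi-Levi [CS19] allow capacities and analyze the SAA method itself. Their paper is the closest to ours, and we know of no other proof of their theorem. Halman [Hal20] and Zhang et al. [ZGWZ25] study related guarantees for discrete sample-based DPs and for series inventory systems, respectively.

Recent work determines the sample complexity under *additive* error, for bounded demands and unlimited orders. Xie et al. [XMX24] derive upper bounds from VC theory, and Qin et al. [QSZ26] prove matching lower bounds. Han et al. [HFZZ26] bound the loss in terms of the errors in the estimated distribution functions, by tracking derivatives through the DP. These results do not imply the theorem of [CS19], where orders are capacitated, demands may be unbounded, and the optimal cost may be arbitrarily small.

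Summing one-step model errors along a trajectory is a standard device for Markov decision processes. It is closely associated with the simulation lemma of Kearns and Singh [KS02] and the performance difference lemma of Kakade and Langford [KL02]. Müller [Mül97] bounds such errors by probability metrics, and Bozkurt et al. [BMNO24] bound them in weighted norms when costs are unbounded. Those bounds depend on the size of the one-step errors, which samples cannot control in our setting.

### 1.2 Our Approach

The proof in [CS19] compares the derivatives of the true and empirical cost-to-go functions. It has three stages. (We cite and compare with the authors' manuscript version throughout.)

1. A backward induction propagates the derivative error, with a case analysis on the positions of the true and empirical base stocks (their Lemma 3.5 and Theorems 3.6 and 3.8).
2. A lemma of [LRS07] turns each derivative error into a relative error for one base stock (their Claim 3.2).
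3. A second backward induction, with a second case analysis, compounds these relative errors (their Lemma 3.4).

We never introduce the true cost-to-go functions. We substitute the *empirical* ones into the true Bellman equation and consider the residual. The residual may be large, but its Lipschitz constant is small. Hence the SAA policy loses little against a competitor unless their inventory levels are far apart. Two levels that are far apart cannot both be near the same demand, so the loss is a small fraction of what the two policies pay in that very period.

This observation replaces both error inductions, both case analyses, and the lemma of [LRS07]. Each of the two inductions costs a factor of $T$ in accuracy, which explains the saving of $T^4$ in samples.

Several ingredients are not new. The telescoping sum is the standard one mentioned above. Estimating slopes instead of values is the approach of [LRS07], [SS12] and [CS19], and [LRS07] already obtain relative error from the linear growth of the cost. Our Lemma 3.2 is a form of Koksma's inequality, and is essentially the estimate in Appendix C of [CS19]. Our contribution is Lemma 3.1, which charges the residual to the costs of two policies run on the same demands.

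In §2, we define the model and state the results. In §3, we analyze the SAA method, and in §4, its polynomial time variant. We conclude in §5. The complete proof of the main theorem consists of §2.2 and Appendices A–C.

## 2 Problem Model and Our Contributions

### 2.1 The Data-driven Model

The demands $D_1,\dots,D_T$ are independent real random variables with $\mathbb E|D_t|<\infty$. Period $t$ has a capacity $B_t\in[0,\infty]$ and unit holding and backlog costs $h_t,b_t>0$. Write

$$c_t(z)=h_tz^++b_t(-z)^+,\qquad m_t=\min\{h_t,b_t\},\qquad m=\min_t m_t,\qquad L_t=\sum_{s=t}^T(h_s+b_s),$$

with $L_{T+1}=0$. Note that

$$c_t(z)\ge m_t|z|. \tag{2.1}$$

The inventory starts at $x_1\in\mathbb R$. In period $t$, a *policy* $\pi$ chooses a real number $y_t\in[x_t,x_t+B_t]$ as a measurable function of the past demands, and the next inventory level is $x_{t+1}=y_t-D_t$. The cost of the policy is

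$$\mathrm{Cost}(\pi)=\sum_{t=1}^T\mathbb E\,c_t(y_t-D_t).$$

A policy $\pi'$ is *$\gamma$-optimal* if $\mathrm{Cost}(\pi')\le\gamma\,\mathrm{Cost}(\pi)$ for every policy $\pi$ and every $x_1$.

The decision maker draws $N_t$ independent samples of $D_t$, and $\hat D_t$ denotes a random variable with their empirical distribution. The samples are held fixed in all expectations, so a policy computed from them is evaluated on fresh demands.

### 2.2 Modified Base Stock Policies

**Definition 2.1.** The *modified base stock policy* $(R_1,\dots,R_T)$ takes $y_t$ to be the point of $[x_t,x_t+B_t]$ nearest to $R_t$.

If $R_t$ minimizes a convex function $U$, then this $y_t$ minimizes $U$ over $[x_t,x_t+B_t]$, because $U$ is nonincreasing to the left of $R_t$ and nondecreasing to its right.

The SAA method solves the *empirical DP*, given by $\hat V_{T+1}=0$ and

$$\hat W_t=c_t+\hat V_{t+1},\qquad \hat U_t(y)=\mathbb E\,\hat W_t(y-\hat D_t),\qquad \hat V_t(x)=\inf_{0\le q\le B_t}\hat U_t(x+q). \tag{2.2}$$

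It returns the modified base stock policy $(\hat R_1,\dots,\hat R_T)$, where $\hat R_t$ is a minimizer of $\hat U_t$.

We need one standard property of (2.2). By the *slopes* of a function we mean its difference quotients.

> **(P)** The functions $\hat W_t,\hat U_t,\hat V_t$ are nonnegative and convex. Their slopes lie in $[-\sum_{s\ge t}b_s,\ \sum_{s\ge t}h_s]$, an interval of length $L_t$.

To check (P), go backward from $\hat V_{T+1}=0$. The function $c_t$ is nonnegative and convex, with slopes in $[-b_t,h_t]$. Averages and infima of translates preserve nonnegativity, and they preserve bounds of the form $f(x)+\alpha u\le f(x+u)\le f(x)+\beta u$ for $u\ge0$. Averaging preserves convexity, and so does minimizing the jointly convex function $\hat U_t(x+q)$ over an interval of $q$.

Finally, $\hat R_t$ exists because $\hat U_t(y)\ge m_t\mathbb E|y-\hat D_t|\to\infty$ as $|y|\to\infty$.

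### 2.3 Main Results

**Theorem 2.2.** *Let $\epsilon>0$ and $0<\delta<1$. Suppose that for every $t$,*

$$N_t\ge\frac{(2+\epsilon)^2}{2\epsilon^2}\left(\frac{L_t}{m_t}\right)^2\log\frac{2T}{\delta}. \tag{2.3}$$

*Then, with probability at least $1-\delta$, the policy $(\hat R_1,\dots,\hat R_T)$ is $(1+\epsilon)$-optimal for every choice of the minimizers $\hat R_t$.*

The main theorem of [CS19] is a special case.

**Corollary 2.3** (Theorem 2.2 in [CS19])**.** *Let $0<\epsilon\le6T^2$ and $0<\delta<1$. The same conclusion holds, in particular for the smallest minimizers, if for every $t$,*

$$N_t\ge\max\{(h_t+b_t)^2,\ L_{t+1}^2\}\,\frac{144T^4}{\epsilon^2m^2}\log\frac{4T}{\delta}. \tag{2.4}$$

The statement in [CS19] leaves the range of $\epsilon$ implicit. Its proof uses $\epsilon\le1$, through their Lemma 3.4, and the Corollary covers that range.

Some upper limit on $\epsilon$ is necessary under (2.4). Take $T=h_1=b_1=1$, $B_1=\infty$, $x_1=0$, and let $D_1$ be Bernoulli with mean $1/100$. For $\delta=1/200$ and $\epsilon=24\sqrt{\log800}<63$, the bound (2.4) allows a single sample. With probability $1/100>\delta$ that sample equals $1$, and the SAA policy then costs $99$ times the optimum.

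Solving the empirical DP exactly is $\#\mathbf P$-hard [CS19]. For this reason, Cheung and Simchi-Levi introduce an algorithm, *Sample*, which rounds slopes to multiples of a parameter $\eta$. We recall it in §4. Our argument applies to it as well.

**Theorem 2.4.** *Let $0<\epsilon\le1$, $0<\delta<1$ and $0<\eta\le\epsilon m/6$. Suppose that $N_t\ge25\epsilon^{-2}(L_t/m_t)^2\log(2T/\delta)$ for every $t$. Then Sample returns a $(1+\epsilon)$-optimal policy with probability at least $1-\delta$. It uses $O(\sum_t n_t\log n_t)$ arithmetic operations, where $n_t=N_tL_1/\eta$.*

For $\epsilon\le1$, the parameters in Theorem 4.2 of [CS19], namely (2.4) and $\eta=\epsilon m/(6T^2)$, satisfy these hypotheses.

## 3 A Residual Analysis of the Sample Average Approximation Method

In §3.1, we show that a policy is near-optimal whenever the functions defining it satisfy the true Bellman equation up to residuals with small slopes. In §3.2, we verify this condition for the empirical DP.

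### 3.1 Nearly flat residuals imply near-optimality

The functions in the following Lemma need not come from any DP.

**Lemma 3.1.** *Let $U_1,\dots,U_T$ be convex Lipschitz functions on $\mathbb R$, with minimizers $R_1,\dots,R_T$. Put $V_t(x)=\min_{x\le y\le x+B_t}U_t(y)$ and $V_{T+1}=0$, and define the residuals*

$$e_t(y)=\mathbb E\big[c_t(y-D_t)+V_{t+1}(y-D_t)\big]-U_t(y). \tag{3.1}$$

*Let $0\le\rho<1$. If each $e_t$ is $\rho m_t$-Lipschitz, then the modified base stock policy $(R_1,\dots,R_T)$ is $\frac{1+\rho}{1-\rho}$-optimal.*

Equation (3.1) says that the policy is *exactly* optimal under the true demands, once $e_t(y_t)$ is subtracted from the cost of period $t$. If its levels are $y_t'$ and a competitor's are $y_t$, its loss is therefore at most $\sum_t\mathbb E[e_t(y_t')-e_t(y_t)]$. This sum is controlled by the inequality

$$m_t|y'-y|\le c_t(y'-d)+c_t(y-d)\qquad\text{for all }y,y',d\in\mathbb R, \tag{3.2}$$

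which follows from (2.1) and the triangle inequality. Appendix A gives the proof.

### 3.2 Bounding the slopes of the residuals

For real random variables $D$ and $\hat D$, let

$$\kappa(D,\hat D)=\sup_{a\in\mathbb R}\big|\mathbb P[D\le a]-\mathbb P[\hat D\le a]\big|.$$

**Lemma 3.2.** *Let $W:\mathbb R\to\mathbb R$ be convex, with slopes in an interval of length $L$. Let $D$ and $\hat D$ have finite means. Then the function*

$$e(y)=\mathbb E\,W(y-D)-\mathbb E\,W(y-\hat D)$$

*is $L\,\kappa(D,\hat D)$-Lipschitz.*

The reason is that a difference quotient of $W(\cdot-d)$ is a bounded monotone function of $d$; see Appendix B. The residuals of the empirical DP have exactly this form, with $W=\hat W_t$. It remains to bound $\kappa$, for which we use the Dvoretzky–Kiefer–Wolfowitz inequality with Massart's constant, as [CS19] do.

**Theorem 3.3** ([Mas90])**.** *If $\hat D$ has the empirical distribution of $N$ independent samples of a real random variable $D$, then $\mathbb P[\kappa(D,\hat D)>\lambda]\le2\exp(-2N\lambda^2)$ for every $\lambda>0$.*

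Theorem 2.2 now follows from a union bound over the periods; see Appendix C.

## 4 The Polynomial Time Approximation Scheme

This section is not needed for Theorem 2.2. We restate the algorithm of [CS19], writing $f^{\mathrm r}$ for the right derivative of $f$.

**Algorithm** *Sample*$(\eta,N_1,\dots,N_T)$. Form $\hat D_1,\dots,\hat D_T$ and set $\tilde V_{T+1}=0$. For $t=T,\dots,1$:

1. Set $W_t=c_t+\tilde V_{t+1}$ and $U_t(y)=\mathbb E\,W_t(y-\hat D_t)$.
2. Let $\tilde R_t$ be the smallest minimizer of $U_t$, and set $V_t(x)=\min_{x\le y\le x+B_t}U_t(y)$.
3. Round the slopes down: $\tilde V_t(x)=\int_0^x\eta\lfloor V_t^{\mathrm r}(u)/\eta\rfloor\,du$.

Return $(\tilde R_1,\dots,\tilde R_T)$.

Additive constants do not affect the output, so only the right derivatives are stored. The rounding contributes an $\eta$-Lipschitz term to each residual. Lemma 3.1 imposes a separate condition on each period, so these terms do not accumulate, and $\eta$ need not shrink with $T$. Appendix D proves Theorem 2.4 along these lines.

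## 5 Conclusion

The near-optimality of the SAA method rests on two facts. Convexity makes the Bellman residuals of the empirical DP nearly flat. The holding and backlog costs of any two policies pay for the distance between their inventory levels. Together these give the theorem of [CS19] with $T^2$ in place of $T^6$ for comparable unit costs. We do not claim that this dependence on $T$ is optimal.

## A Proof of Lemma 3.1

Let $\pi'$ be the policy $(R_1,\dots,R_T)$, and let $\pi$ be any policy of finite cost. Run both from $x_1$ on the same demands, and denote their levels by $(x_t',y_t')$ and $(x_t,y_t)$.

All these levels have finite means. For $\pi$, this follows from (2.1). For $\pi'$, it follows inductively because $y_t'$ lies between $x_t'$ and $R_t$. The function $V_t$ is Lipschitz, being an infimum of translates of $U_t$. Hence every expectation below is finite.

Since $D_t$ is independent of $y_t$, the definition (3.1) gives

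$$\mathbb E\,c_t(y_t-D_t)+\mathbb E\,V_{t+1}(x_{t+1})=\mathbb E\,U_t(y_t)+\mathbb E\,e_t(y_t)\ \ge\ \mathbb E\,V_t(x_t)+\mathbb E\,e_t(y_t).$$

For $\pi'$, the same relation holds with equality, because $y_t'$ minimizes $U_t$ over $[x_t',x_t'+B_t]$. Summing over $t$, we obtain

$$\mathrm{Cost}(\pi)\ge V_1(x_1)+\sum_{t=1}^T\mathbb E\,e_t(y_t),\qquad \mathrm{Cost}(\pi')=V_1(x_1)+\sum_{t=1}^T\mathbb E\,e_t(y_t').$$

Now subtract, apply the Lipschitz hypothesis, and then use (3.2) with $d=D_t$:

$$\mathrm{Cost}(\pi')-\mathrm{Cost}(\pi)\ \le\ \rho\sum_{t=1}^T m_t\,\mathbb E|y_t'-y_t|\ \le\ \rho\big(\mathrm{Cost}(\pi')+\mathrm{Cost}(\pi)\big).$$

Thus $(1-\rho)\,\mathrm{Cost}(\pi')\le(1+\rho)\,\mathrm{Cost}(\pi)$. □

## B Proof of Lemma 3.2

Let the slopes of $W$ lie in $[\alpha,\alpha+L]$. Fix $y<y'$, and put

$$g(d)=\frac{W(y'-d)-W(y-d)}{y'-y}.$$

The values of $g$ lie in $[\alpha,\alpha+L]$, so $g(d)=\alpha+\int_\alpha^{\alpha+L}\mathbf 1[g(d)\ge s]\,ds$. Therefore

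$$\frac{e(y')-e(y)}{y'-y}=\mathbb E\,g(D)-\mathbb E\,g(\hat D)=\int_\alpha^{\alpha+L}\Big(\mathbb P[g(D)\ge s]-\mathbb P[g(\hat D)\ge s]\Big)\,ds.$$

Since $W$ is convex, $g$ is continuous and nonincreasing. Each set $\{d:g(d)\ge s\}$ is thus empty, all of $\mathbb R$, or a half-line $(-\infty,a]$. So the integrand is at most $\kappa(D,\hat D)$ in absolute value. □

## C Proofs of Theorem 2.2 and Corollary 2.3

Let $\rho=\epsilon/(2+\epsilon)$, so that $\frac{1+\rho}{1-\rho}=1+\epsilon$. By Theorem 3.3 and (2.3),

$$\mathbb P\big[\kappa(D_t,\hat D_t)>\rho m_t/L_t\big]\le2\exp\big(-2N_t\rho^2m_t^2/L_t^2\big)\le\delta/T.$$

Hence, with probability at least $1-\delta$, we have $L_t\,\kappa(D_t,\hat D_t)\le\rho m_t$ for all $t$. Fix samples for which this holds, and take $U_t=\hat U_t$ in Lemma 3.1. Then $V_t=\hat V_t$, and by (2.2) the residuals are

$$e_t(y)=\mathbb E\,\hat W_t(y-D_t)-\mathbb E\,\hat W_t(y-\hat D_t).$$

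By (P) and Lemma 3.2, each $e_t$ is $\rho m_t$-Lipschitz. Lemma 3.1 now gives the Theorem.

For the Corollary, note that $\max\{h_t+b_t,L_{t+1}\}\ge L_t/2$ and $m\le m_t$. So (2.4) implies

$$N_t\ge\frac{36T^4}{\epsilon^2}\left(\frac{L_t}{m_t}\right)^2\log\frac{2T}{\delta}.$$

This implies (2.3), because $(2+\epsilon)^2/2\le32T^4$ when $\epsilon\le6T^2$. □

## D Proof of Theorem 2.4

**The algorithm is well defined.** We show by backward induction that $\tilde V_t^{\mathrm r}$ is a nondecreasing step function with finitely many jumps, that it is nonpositive far to the left and nonnegative far to the right, and that its values lie in $[-\sum_{s\ge t}(b_s+\eta),\ \sum_{s\ge t}h_s]$.

This is clear for $t=T+1$. If it holds for $t+1$, then $U_t$ is convex and piecewise linear. Its slope is at most $-b_t$ far to the left and at least $h_t$ far to the right, so $\tilde R_t$ exists. By the observation after Definition 2.1,

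$$V_t^{\mathrm r}(x)=\begin{cases}U_t^{\mathrm r}(x+B_t)&\text{if }x<\tilde R_t-B_t,\\ 0&\text{if }\tilde R_t-B_t\le x<\tilde R_t,\\ U_t^{\mathrm r}(x)&\text{if }x\ge\tilde R_t.\end{cases} \tag{D.1}$$

Rounding down to a multiple of $\eta$ preserves monotonicity, nonpositivity and nonnegativity, and it lowers each value by less than $\eta$. This completes the induction. It also shows that $V_t-\tilde V_t$ is $\eta$-Lipschitz.

**Near-optimality.** We apply Lemma 3.1 to the functions $U_t$ of the algorithm. Their residuals are

$$e_t(y)=\big[\mathbb E\,W_t(y-D_t)-\mathbb E\,W_t(y-\hat D_t)\big]+\mathbb E\big[(V_{t+1}-\tilde V_{t+1})(y-D_t)\big].$$

The slopes of the convex function $W_t$ lie in an interval of length $L_t+(T-t)\eta$. This length is at most $13L_t/12$, since $\eta\le m/6$ and $L_t\ge2m(T-t)$.

By Theorem 3.3 and a union bound, with probability at least $1-\delta$ we have $\kappa(D_t,\hat D_t)\le\epsilon m_t/(7L_t)$ for all $t$. On this event, Lemma 3.2 bounds the Lipschitz constant of $e_t$ by

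$$\frac{13}{84}\,\epsilon m_t+\eta\ \le\ \frac{\epsilon}{3}\,m_t.$$

Lemma 3.1 with $\rho=\epsilon/3$ gives the ratio $(3+\epsilon)/(3-\epsilon)$, which is at most $1+\epsilon$ for $\epsilon\le1$.

**Running time.** We count breakpoints as in [CS19]. Each jump of $\tilde V_{t+1}^{\mathrm r}$ has size at least $\eta$, so $W_t^{\mathrm r}$ has $O(L_1/\eta)$ jumps. The function $U_t^{\mathrm r}$ is an average of $N_t$ translates of $W_t^{\mathrm r}$. It can therefore be tabulated by sorting $O(n_t)$ jumps and taking partial sums. One more pass, using (D.1), yields $\tilde R_t$ and $\tilde V_t^{\mathrm r}$. Period $t$ thus takes $O(n_t\log n_t)$ operations.

Each jump location is a sum of at most $T$ samples minus at most $T$ finite capacities. Each tabulated value is a combination of $h_t/N_t$, $b_t/N_t$ and $\eta/N_t$ with integer coefficients of size $O(n_t)$. For rational data, all the numbers involved therefore have polynomial bit length. □
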